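\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A cube-root limit to pruning in Hopfield networks\\ with smooth even cost functions at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost functions with many-body terms of alternating sign, such as the relativistic one, were proposed to rid the Hopfield network of its spurious states at low storage. We determine how far this can go at fixed positive temperature, with $N$ neurons and $P$ random patterns. Fix any $C^2$ function of finitely many even power sums of the Mattis magnetizations, and almost any temperature. If $CN^{1/3}(\log N)^{2/3}\le P\le cN$, then with high probability there is a metastable state whose overlaps are all at most $(P/N)^{1/4}$ and which traps Glauber dynamics for $e^{cP}$ steps. For the classical and relativistic models, at every positive temperature below the critical one, this is sharp up to logarithms. When $P\le cN^{1/3}$, the dynamics acquires a macroscopic overlap from every initial state in $O(N^2P)$ expected steps, and close to the critical temperature it reaches a pure state. For larger $P\le cN$, a macroscopic overlap is acquired in $e^{O(P\log N)}$ steps.
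\end{abstract}

\section{Introduction}

Two ideas have shaped the attempts to improve Hopfield's associative memory \cite{Hop}. One is to add many-body interactions, in order to store more \cite{KH}. The other is {\em unlearning}, which aims to erase the states that the network remembers without having been taught them \cite{HFP}.

Barra, Beccaria and Fachechi \cite{BBF} sought both in a single Hamiltonian. Guided by a mechanical analogy, they replaced the energy $-N|m|^2/2$, where $m$ is the vector of Mattis magnetizations, by $-N\sqrt{1+\lambda|m|^2}/\lambda$. They computed the free energy for $\lambda=1$ at low storage, $P=o(N)$, where glassiness is expected to be negligible (see \cite{ABN} for a rigorous treatment). Their simulations, with a few patterns, showed that spurious states become easier to leave, and they closed by asking about more general cost functions. Behind this lies a concrete question: {\em up to how many patterns can a cost function make the noisy network find a memory from every initial state?}

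The known results do not decide it. For fixed $P$, Amit, Gutfreund and Sompolinsky found that mixture states are unstable above the temperature $0.46$. For $P=\alpha N$ their replica computation predicts a spin-glass state \cite{AGS}. Rigorous work has established energy barriers around the patterns \cite{New}, the structure of the Gibbs measure at small load \cite{BG}, large families of mixture states \cite{Gay} and, recently, the free energy at extensive load \cite{Ali}. We know of no result that locates the number of patterns at which a metastable state uncorrelated with all of them first appears.

We show that this number is $N^{1/3}$, up to a factor $(\log N)^{2/3}$, and that no smooth even cost function can postpone it. The following statements hold with high probability over the patterns, at fixed inverse temperature $\beta$.
\begin{itemize}
\item Take any cost function in the class of Definition \ref{def:cost}, and almost any $\beta$. For $CN^{1/3}(\log N)^{2/3}\le P\le cN$ there is a trap of lifetime at least $e^{cP}$ in which all overlaps are at most $(P/N)^{1/4}$ (Theorem \ref{thm:trap}).
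\item Take the classical or a relativistic model, and any $\beta>1$. For $P\le cN^{1/3}$, Glauber dynamics acquires a macroscopic overlap from every initial state in $O(N^2P)$ expected steps. If $\beta$ is close to $1$ it reaches a pure state, so that pruning is complete (Theorem \ref{thm:fast}).
\item For the same models, $\beta>1$ and $N^{1/3}\le P\le cN$, the time needed to acquire a macroscopic overlap is at most $e^{CP\log N}$ (Theorem \ref{thm:upper}).
\end{itemize}
Thus most of the low-storage regime contains a long-lived spurious state. In the classical and relativistic models with $P=N^\gamma$, $1/3<\gamma<1$, its barrier is subextensive, so the limiting free energy cannot detect it.

The exponent has a simple heuristic origin. When $m$ is spread over many patterns, the averaged landscape is nearly invariant under rotations of $m$. Raising one overlap to a size $t$ gains a free energy of order $Nt^4$. However, sample fluctuations of the {\em entropy} pin the direction of $m$, and the same move costs $\sqrt{NP}\,t^2$. The two terms balance at $t^2\sim\sqrt{P/N}$, giving a barrier of order $P$. This value exceeds the typical squared overlap $1/P$ exactly when $P^3\gg N$. Pinning by sample fluctuations was found for two Gaussian patterns in \cite{BEN}. Similar balances govern tensor PCA and gradient descent for single-index models \cite{BGJ}.

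The difficulty is that, near the threshold, the barrier $P$ is much smaller than the scale $\sqrt N$ at which free energies are known to concentrate. We therefore condition on all patterns except a small block. Within the block we use an approximate rotational symmetry, and we convert the small probability that it provides into a large free-energy gap by deforming the disorder.

The rest of the paper goes as follows. Section 2 introduces the models and their finite-volume landscape. Section 3 builds the trap for a general cost function. Section 4 proves the matching results for the classical and relativistic networks. Section 5 collects our conclusions.

\section{A pinch of statistical mechanics: cost functions, traps and landscapes}

\subsection{Preliminary definitions regarding the networks}

The entries $\xi_i^\mu$, with $i\le N$ and $\mu\le P$, are independent uniform signs, and $\xi_i=(\xi_i^\mu)_\mu$. For $\sigma\in\{\pm1\}^N$ let $m=m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i$ and $p_k(m)=\sum_\mu m_\mu^k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf 1_\mu$ for the coordinate vectors. Powers of vectors are taken entrywise. ``With high probability'' refers to the patterns, as $N\to\infty$.

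\begin{Definition}\label{def:cost}
The cost function $H=-NF(m)$ is {\em admissible} if $F(m)=f(|m|^2)+R(m)$, where $f\in C^2[0,\infty)$, the function $R\in C^1(\R^P)$ is deterministic, $R(0)=0$, and
\begin{equation}\label{adm}
|\partial_\mu R(m)|\le L\,|m_\mu|\,\|m\|_\infty^2\qquad\text{for }|m|\le2 .
\end{equation}
Neither $f$ nor $L$ depends on $N$ or $P$. The Gibbs measure is $\pi(\sigma)\propto e^{\beta NF(m(\sigma))}$, with $\beta\in(0,\infty)$ fixed.
\end{Definition}

\begin{Remark}\normalfont
Every $F=\Phi(p_2,p_4,\dots,p_{2k})$ with a fixed $\Phi\in C^2$ is admissible, with $f=\Phi(\cdot,0,\dots,0)$. This covers the family
\[
F_\lambda(m)=\frac{\sqrt{1+\lambda|m|^2}-1}{\lambda}\quad(\lambda>0),\qquad F_0(m)=\frac{|m|^2}2,
\]
its Taylor truncations, and the dense models of even degree. It also covers competition terms such as $-\sum_{\mu\ne\nu}m_\mu^2m_\nu^2$ \cite{AA}.
\end{Remark}

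\begin{Definition}
A nonempty set $\mathcal T\subset\{\pm1\}^N$ is a {\em trap of depth $D$} if it has a subset $\mathcal T^\circ$ such that no single flip leads from $\mathcal T^\circ$ out of $\mathcal T$, and $\pi(\mathcal T\setminus\mathcal T^\circ)\le e^{-D}\pi(\mathcal T)$.
\end{Definition}

Start any single-flip Markov chain that preserves $\pi$ from $\pi(\cdot\,|\mathcal T)$. Its law is at all times bounded by $\pi/\pi(\mathcal T)$. Hence it leaves $\mathcal T$ within $n$ steps with probability at most $ne^{-D}$.

\subsection{The landscape at finite volume}

Let $\delta=\sqrt{P/N}\le1$ and $\phi=\log\cosh$, and let $G$ be a standard Gaussian variable. For $z\in\R^P$ and $a\ge0$ set
\begin{gather*}
\Lambda(z)=\frac1N\sum_i\phi(\xi_i\cdot z),\qquad \bar\Lambda=\E\Lambda,\\
\Lambda_0(a)=\E\phi(aG),\qquad\Theta(z)=\Lambda(z)-\Lambda_0(|z|).
\end{gather*}
The product measure $Q_z(\sigma)=2^{-N}e^{N(z\cdot m-\Lambda(z))}$ has expectation $E_z$, and $E_zm=\nabla\Lambda(z)$. In the next two propositions, some of the patterns may have standard Gaussian entries instead of signs.

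\begin{Proposition}\label{prop:unif}
Let $\psi:\R\to[0,1]$ be $1$-Lipschitz and let $\ell>0$. With probability at least $1-e^{-P}$,
\[
\sup_{|z|\le\ell}\Big\|\frac1N\sum_i\psi(\xi_i\cdot z)\xi_i\xi_i^T-\E\,\psi(\xi_1\cdot z)\xi_1\xi_1^T\Big\|\le C_\ell\,\delta .
\]
\end{Proposition}

\begin{proof}
By a net of $9^P$ unit vectors, it suffices to treat the quadratic form in one unit vector $u$, with failure probability $4e^{-5P}$. Write $(\xi_i\cdot u)^2=s_i+s_i'$ with $s_i=\min\{(\xi_i\cdot u)^2,1/\delta\}$. Since $\E s_i'\le3\delta$, Bernstein's inequality bounds both $N^{-1}\sum s_i'$ and $|N^{-1}\sum(s_i-\E s_i)|$ by $C\delta$.

Let $S$ be the supremum over $z$ of the absolute deviation of $\sum_is_i[\psi(\xi_i\cdot z)-\psi(0)]$ from its mean. Introduce independent signs $\varepsilon_i$. Symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and a second net give
\[
\E e^{\delta S}\le\E\exp\Big(4\delta\ell\Big|\sum_i\varepsilon_is_i\xi_i\Big|\Big)\le5^P\max_{|v|=1}\big[\E\cosh(8\delta\ell s_1\,\xi_1\cdot v)\big]^N\le e^{CP}.
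\]
The last step uses $\delta s_1\le1$ and $\cosh y\le1+y^2e^{|y|}$. By Markov's inequality, $S\le C'P/\delta=C'N\delta$ with probability at least $1-e^{-5P}$.
\end{proof}

Let $\Omega$ be the event that this estimate holds for $\psi=\phi''$ and for $\psi=\min\{1,|\cdot|\}$, with a fixed $\ell$ large enough for all uses below. On $\Omega$, the gradient and Hessian of $\Lambda-\bar\Lambda$ are $O(\delta)$ on $\{|z|\le\ell\}$. Also $\|N^{-1}\sum\xi_i\xi_i^T\|\le1+C\delta$, so $|m(\sigma)|\le3/2$ and $|\nabla\Lambda|\le3/2$ when $\delta$ is small.

\begin{Proposition}\label{prop:exp}
Let $\chi=\E\phi''(\xi_1\cdot z)$ and $\omega=-\E\phi''''(\xi_1\cdot z)$. For binary patterns and $\mu\neq\nu$, with absolute constants,
\begin{equation}\label{expand}
\begin{gathered}
\partial_\mu\bar\Lambda=z_\mu\Big(\chi+\frac\omega3z_\mu^2+O(z_\mu^4)\Big),\qquad \partial_\mu^2\bar\Lambda=\chi,\\
\partial_\mu\partial_\nu\bar\Lambda=-z_\mu z_\nu\big(\omega+O(z_\mu^2+z_\nu^2)\big).
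\end{gathered}
\end{equation}
Moreover $\omega=\omega_0(|z|)+O(p_4(z))$, where $\omega_0$ is continuous and positive. For any mixture of binary and Gaussian patterns, on $\Omega$,
\begin{equation}\label{theta}
|\nabla\Theta(z)|+\|\nabla^2\Theta(z)\|\le C_\ell\,\delta\qquad\text{if }|z|\le\ell,\ \|z\|_\infty\le3\sqrt\delta .
\end{equation}
\end{Proposition}

\begin{proof}
For a uniform sign $\zeta$ one has $\E\,\zeta h(\zeta)=\E h'(\zeta^*)$, with $\zeta^*$ uniform on $[-1,1]$. For a Gaussian the same holds with $\zeta^*=\zeta$. Thus $\partial_\mu\bar\Lambda=z_\mu\E\phi''$ and $\partial_\mu\partial_\nu\bar\Lambda=z_\mu z_\nu\E\phi''''$, where the differentiated coordinates are replaced by starred ones. All derivatives of $\phi$ are bounded, and the uniform law is symmetric with variance $1/3$. Taylor expansion in these coordinates gives \eqref{expand}. With Gaussian coordinates the off-diagonal formula is unchanged, and $\partial_\mu^2\bar\Lambda=\chi+O(z_\mu^2)$.

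Replacing the signs by Gaussians one at a time changes $\chi$ and $\omega$ by $O(p_4(z))$. Call the resulting values $\chi_0$ and $\omega_0$. Then $\omega_0(a)=-a^{-1}\E\,G\phi'''(aG)>0$ and $\omega_0(0)=2$. The Hessian of $\Lambda_0(|z|)$ is $\chi_0I-\omega_0zz^T$, which therefore differs from $\nabla^2\bar\Lambda$ by $O(\|z\|_\infty^2)$ in operator norm. This bounds $\nabla^2\Theta$. Integration from the origin bounds $\nabla\Theta$.
\end{proof}

\section{Diffuse spurious states in (generalized) Hopfield networks}

\subsection{Preliminary definitions regarding the hidden layer}

Let $I_0(r)=\sup_a\{ar-\Lambda_0(a)\}$ for $0\le r<\sqrt{2/\pi}$. This is the entropic price of a magnetization of length $r$ spread over many patterns.

\begin{Definition}
The {\em radial potential} is $g(r)=\beta f(r^2)-I_0(r)$. The value $\beta$ is {\em regular} if $g'(r_*)=0$ and $g''(r_*)<0$ for some $r_*\in[0,\sqrt{2/\pi})$.
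\end{Definition}

\begin{Remark}\label{rem:reg}\normalfont
Almost every $\beta$ is regular. Indeed $g'(0)=0$, and $I_0'$ diverges at $\sqrt{2/\pi}$, so $g$ has a maximizer with $g'=0$ and $g''\le0$. If $g''$ vanishes there, then either $2\beta f'(0)=1$, or $1/\beta$ is a critical value of the $C^1$ function $2rf'(r^2)/I_0'(r)$. By Sard's theorem such $\beta$ form a null set.

For $F_\lambda$ this function equals $(1+\lambda r^2)^{-1/2}\E\phi''(aG)$ with $a=I_0'(r)$, and its derivative is negative for $r>0$. Hence every $\beta\ne1$ is regular, and $r_*>0$ when $\beta>1$.
\end{Remark}

Fix an admissible $F$ and a regular $\beta$. We assume $r_*>0$ until the end of the section, where the easier case $r_*=0$ is treated. Put
\[
a=I_0'(r_*),\qquad\kappa=r_*/a=\E\phi''(aG)\in(0,1).
\]
Suppose that $C_1N^{1/3}(\log N)^{2/3}\le P\le\alpha_0N$. We shall choose a large $K$, then a small $\epsilon\le1/K$, then a small $\alpha_0$ and a large $C_1$. The constants $c,C$ do not depend on these four. The symbol $o(\cdot)$ refers to $\delta\to0$ and $N\to\infty$ at fixed $K,\epsilon$. Set
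\begin{equation}\label{scales}
t^2=\epsilon\delta,\qquad\Delta=N\delta t^2=\epsilon P .
\end{equation}
Then $Nt^4=\epsilon\Delta$ and $\delta\Delta=Pt^2\ge\epsilon C_1^{3/2}\log N$.

Let $\mathbb S\subset\R^P$ be the sphere of radius $a$, with uniform probability $dz$. Define $j$ by $e^{Nj(|m|)}=\int_{\mathbb S}e^{Nz\cdot m}dz$. Under the tilted law in this integral, the density of $1-z\cdot m/(a|m|)$ is a decreasing function times a Gamma density of shape $(P-1)/2$ and rate $Na|m|$. Its mean is therefore at most $P/(2Na|m|)$. For $|m|$ near $r_*$ this gives
\begin{equation}\label{vmf}
j'(|m|)=a+O(\delta^2),\qquad\E_{\rm tilted}\big|z-am/|m|\big|^2=O(\delta^2).
\end{equation}

Let $\tilde f(r)=\beta f(r^2)-j(r)$ for $|r-r_*|\le K\delta$, extended continuously by constants. Let $[m]$ be $m$ with each coordinate clipped to $[-t,t]$, and put
\[
\Psi(m)=\tilde f(|m|)+\beta R([m]).
\]
By \eqref{adm}, \eqref{vmf} and $g'(r_*)=0$, both $\tilde f$ and the restriction of $\Psi$ to $\{|m|\le2\}$ are $CK\delta$-Lipschitz. Moreover
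\begin{equation}\label{ftilde}
\tilde f(r_*+s)-\tilde f(r_*)=\frac{s^2}2\Big(g''(r_*)+\frac1{\Lambda_0''(a)}\Big)+o(\delta^2),\qquad|s|\le K\delta .
\end{equation}

\begin{Definition}
Let $\mathcal C=\{z\in\mathbb S:\|z\|_\infty\le t\}$. The {\em two-layer measure} on $\mathcal C\times\{\pm1\}^N$ is
\[
\hat\pi(dz,\sigma)\propto e^{Nz\cdot m+N\Psi(m)}\,dz .
\]
Its $z$-marginal is proportional to $e^{N\Lambda(z)+U(z)}dz$, where $U(z)=\log E_ze^{N\Psi(m)}$.
\end{Definition}

We shall show that $\hat\pi$ stays away from all the cut-offs just introduced.

\subsection{Integration of the visible layer}

\begin{Proposition}\label{prop:vis}
On $\Omega$, for every $z\in\mathcal C$, the conditional law $\hat\pi(\cdot\,|z)$ gives probability at least $1-2e^{-P}$ to
\[
|m-\kappa z|\le K^2\delta\qquad\text{and}\qquad\big||m|-r_*\big|\le(K-1)\delta .
\]
\end{Proposition}

\begin{proof}
Take $z\in\mathbb S$ with $\|z\|_\infty\le2t$ and put $n=m-\kappa z$. By \eqref{theta}, $|E_zn|=|\nabla\Theta(z)|\le C\delta$. Under $Q_z$, each unit linear form in $n-E_zn$ is sub-Gaussian with variance proxy $C/N$. A net then gives $Q_z(|n|>s)\le e^{-cNs^2}$ for $s\ge C\delta$. The Lipschitz bound on $\Psi$ yields
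\begin{equation}\label{Ulow}
U(z)\ge N\Psi(\kappa z)-CKP,\qquad E_ze^{2N\Psi(m)}\le e^{2N\Psi(\kappa z)+CK^2P}.
\end{equation}
By Cauchy--Schwarz, for large $K$,
\begin{equation}\label{negl}
E_z\big[e^{N\Psi(m)};\mathcal N\big]\le e^{U(z)-P}\quad\text{if $\mathcal N$ has probability at most }3e^{-K^3P}.
\end{equation}
This applies to $\mathcal N=\{|n|>K^2\delta\}$.

Off this event, $|m|-r_*=n\cdot z/a+o(\delta)$. So a violation of the second inequality forces $|n\cdot z/a|\ge(K-2)\delta$. For small $\theta$, \eqref{theta} gives
\[
N^{-1}\log E_ze^{N\theta\,n\cdot z/a}=\Lambda_0(a+\theta)-\Lambda_0(a)-\theta r_*+O(\delta|\theta|).
\]
Take $\theta=\pm K\delta/\Lambda_0''(a)$. The violation then has $Q_z$-probability at most
\[
2\exp\big\{-P\big[K^2/(2\Lambda_0''(a))-CK\big]\big\}.
\]
On it, \eqref{ftilde}, \eqref{adm} and $\epsilon\le1/K$ imply
\[
N\Psi(m)-N\Psi(\kappa z)\le P\Big[\frac{K^2}2\Big(g''(r_*)+\frac1{\Lambda_0''(a)}\Big)+CK\Big].
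\]
By \eqref{Ulow}, its conditional $\hat\pi$-probability is at most $2\exp\{P[g''(r_*)K^2/2+CK]\}$. This is below $e^{-P}$ for large $K$.
\end{proof}

For a block of indices $B\subset\{1,\dots,P\}$, parametrize $\mathbb S$ by
\[
z=\big(x,\sqrt{1-|x|^2/a^2}\;v\big),\qquad x=z_B,\quad v\in\R^{B^c},\quad|v|=a .
\]
Put $z^0=(0,v)$ and $U_0(v)=\log E_{z^0}e^{N\Psi(0,m_{B^c})}$. The function $U_0$ {\em does not depend on the patterns in $B$}. The next statement therefore says that the cost function hardly sees the block.

\begin{Proposition}\label{prop:cont}
On $\Omega$, for all $B$ and all $z\in\mathcal C$ with $|z_B|\le3t$,
\[
|U(z)-U_0(v)|\le CNt^4+o(P).
\]
\end{Proposition}

\begin{proof}
Couple $\sigma\sim Q_z$ and $\sigma^0\sim Q_{z^0}$ monotonically, and independently over sites. Then $\sigma_i-\sigma_i^0=\pm2\beta_i$ with a deterministic sign. Here $\beta_i$ is a Bernoulli variable with mean $\bar\beta_i\le\min\{1,|\xi_i\cdot(z-z^0)|\}$. Let $m^0=m(\sigma^0)$, $n^0=m^0-\kappa z^0$ and $d=n-n^0$. Since $|z-z^0|\le Ct$, \eqref{theta} gives $|Ed|\le C\delta t$.

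For each $\eta>0$,
\[
\log Ee^{s(\beta_i-\bar\beta_i)}\le(\eta+C_\eta\bar\beta_i)s^2 .
\]
Indeed, the left side is at most $|s|$, which suffices for $|s|\ge1/\eta$. It is also at most $\bar\beta_i(e^s-1-s)$, which suffices otherwise. On $\Omega$ we have $\|N^{-1}\sum\bar\beta_i\xi_i\xi_i^T\|\le C(t+\delta)$. Hence unit linear forms in $d-Ed$ have variance proxy $o(1)/N$. By a net, outside an event of probability $3e^{-K^3P}$,
\[
|d|=o(\delta),\qquad|n|\le K^2\delta,\qquad|n^0|\le K^2\delta .
\]

When these bounds hold,
\[
|m|^2-|m^0_{B^c}|^2=2\kappa(z\cdot n-z^0\cdot n^0)+O(K^4\delta^2)=o(\delta).
\]
So the radial parts of $N\Psi(m)$ and $N\Psi(0,m^0_{B^c})$ differ by $o(P)$. Also $|m_B|\le4t$ and $|m_{B^c}-m^0_{B^c}|\le Ct^2$. By \eqref{adm}, the remaining parts differ by at most $CNt^4$. The exceptional event is negligible in $U$ by \eqref{negl}. It is negligible in $U_0$ by the same argument, because $|(0,m^0_{B^c})-\kappa z^0|\le|n^0|$.
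\end{proof}

\subsection{Pinning of the hidden layer via rotational symmetry}

Split the indices into $\lceil a^2/t^2\rceil+1$ blocks of nearly equal size. Each size is of order $Pt^2$. Fix an index, which we relabel $1$, and a block $B'$ not containing it. Let $B=B'\cup\{1\}$, and consider the following subsets of $\R^B$:
\begin{gather*}
\mathcal B=\{|x|\le3t\},\qquad\mathcal I=\mathcal B\cap\{\|x\|_\infty\le t\},\\
\mathcal O=\{t/2\le|x_1|\le t,\ |x_{B'}|\le t\}.
\end{gather*}
For $S\subset\mathcal B$ put
\[
Z(S)=\int_{x\in S}e^{N\Lambda(z)}d\varrho,\qquad d\varrho=e^{U_0(v)}\,\mathbb I\{\|z_{B^c}\|_\infty\le t\}\,dz .
\]
In the coordinates $(x,v)$ we have $dz\propto(1-|x|^2/a^2)^{(P-|B|-2)/2}dx\,dv$. Thus $\varrho$ is invariant under rotations of $x$. It is also independent of the $N\times|B|$ matrix $\Gamma$ of the patterns in $B$.

\begin{Proposition}\label{prop:block}
There is $c_2>0$, independent of $K$ and $\epsilon$, such that with probability at least $1-N^{-3}$,
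\[
\log Z(\mathcal O)\le\log Z(\mathcal I)-\tfrac12c_2\Delta+CNt^4 .
\]
\end{Proposition}

\begin{proof}
Condition on the patterns outside $B$. Except for a set of these of probability $e^{-P/2}$, the event $\Omega$ holds with conditional probability at least $1-2e^{-P/2}$ when $\Gamma$ is Gaussian. We assume this from now on.

\medskip
{\em Step 1: reduction to a Gaussian block.} The function $\Gamma\mapsto\log Z(S)$ is convex, because $\phi$ is convex. It is $3t\sqrt N$-Lipschitz, because $|\phi'|\le1$. A convex $1$-Lipschitz function of independent signs, or of standard Gaussians, deviates from its mean by $s$ with probability at most $Ce^{-cs^2}$ \cite{BLM}. In both cases, therefore,
\begin{equation}\label{conc}
\mathbb P\big(|\log Z(S)-\E\log Z(S)|>c_2\Delta/4\big)\le Ce^{-cc_2^2Pt^2}\le N^{-4}
\end{equation}
once $C_1$ is large.

The two means differ by at most $CNt^4$, by Lindeberg's method \cite{Cha}. To check this, fix all rows of $\Gamma$ except $\Gamma_i$. Up to a constant, $\log Z(S)=\log\langle e^y\rangle'$, where $y=s\,\Gamma_i\cdot x$ and $\langle\cdot\rangle'$ is a probability on $(x,s)\in\mathcal B\times\{\pm1\}$ that does not depend on $\Gamma_i$. Expand to third order in cumulants. The means of these three terms involve only the first three moments of $\Gamma_i$, which agree. The remainder is at most $C\langle y^4e^{|y|}\rangle'\langle e^{|y|}\rangle'$, whose mean is $O(t^4)$.

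It thus suffices to prove, for Gaussian $\Gamma$, that
\begin{equation}\label{goal}
\E\log Z(\mathcal O)\le\E\log Z(\mathcal I)-c_2\Delta .
\end{equation}
Suppose that this fails. The value $c_2\le1$ will be fixed at the end.

\medskip
{\em Step 2: rotations.} Average the normalized measure $e^{N\Lambda}d\varrho/Z(\mathcal B)$ on $\{x\in\mathcal B\}$ over $\Gamma$. The resulting law of $x$ is rotation invariant. The usual bound on spherical caps gives
\begin{equation}\label{cap}
\E\,\frac{Z(\mathcal B\cap\{|x_\mu|>st\})}{Z(\mathcal B)}\le2e^{-|B|s^2/18},\qquad\mu\in B,\ s>0 .
\end{equation}
In particular $Z(\mathcal I)\ge Z(\mathcal B)/2$ with probability at least $1-N^{-4}$. By \eqref{conc} and the failure of \eqref{goal}, the event
\[
\mathcal A=\Omega\cap\{\log Z(\mathcal O)\ge\log Z(\mathcal B)-2c_2\Delta\}
\]
has probability at least $1-N^{-3}$.

\medskip
{\em Step 3: on $\mathcal O$ the local magnetizations are frozen.} Let $\gamma\in\R^N$ be pattern $1$, and regard $\mathcal F=\log Z(\mathcal O)$ as a function of $\gamma$. Let $\langle\cdot\rangle$ be the normalized average over $\{x\in\mathcal O\}$. Put $\tau_i=\tanh(\xi_i\cdot z)$ and $d_i=\langle x_1^2(1-\tau_i^2)\rangle$. Then
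\[
\nabla\mathcal F=\langle x_1\tau\rangle,\qquad\nabla^2\mathcal F=\diag(d_i)+\Cov(x_1\tau).
\]
Define $D=\gamma\cdot\nabla\mathcal F-\sum_id_i$. For any binary pattern $\nu$, on $\Omega$,
\begin{equation}\label{kappa}
\frac1N\sum_i(1-\tau_i^2)=\partial_\nu^2\Lambda(z)=\kappa+O(\delta).
\end{equation}
Consequently $D=N\langle x_1\partial_1\Theta\rangle+O(\Delta)$.

Let $z^+$ be obtained from $z$ by doubling $x_1$ at fixed $x_{B'}$ and $v$. This injective map sends $\mathcal O$ into $\mathcal B$ and shrinks $z_{B^c}$. It loses at most a factor $e^{CPt^2}$ in $\varrho$-measure. We have $|z^+|=|z|$ and $z^+-z=x_1\mathbf 1_1+O(t^2)$, so by \eqref{theta}
\[
\Lambda(z^+)-\Lambda(z)=x_1\partial_1\Theta(z)+O(\delta t^2).
\]
Jensen's inequality now gives $\log Z(\mathcal B)\ge\log Z(\mathcal O)+D-C\Delta$. Hence
\begin{equation}\label{Dbound}
D\le C_3\Delta\qquad\text{on }\mathcal A,
\end{equation}
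with $C_3$ independent of $c_2$.

Gaussian integration by parts gives $\E\tr\Cov(x_1\tau)=\E D$. Since $\E D^2\le CN^2$, this is at most $C_3\Delta+1$. So $\tr\Cov(x_1\tau)\le C\delta Nt^2$ on an event $\mathcal A'\subset\mathcal A$ of probability at least $1/2$. On $\mathcal A'$, by \eqref{kappa},
\begin{equation}\label{frozen}
|\nabla\mathcal F|^2=\langle x_1^2|\tau|^2\rangle-\tr\Cov(x_1\tau)\ge qNt^2,\qquad q=\frac{1-\kappa}8 .
\end{equation}

\medskip
{\em Step 4: deformation of the disorder.} Let $T$ replace $\gamma$ by $\gamma+\theta\delta\nabla\mathcal F$ and leave the other patterns alone, where $\theta>0$ is a small constant. Since $\mathcal F$ is convex, $T$ is injective. Its Jacobian is at least
\[
\prod_i(1+\theta\delta d_i)\ge\exp\Big(\theta\delta\sum_id_i-\theta^2\delta^2Nt^4\Big).
\]
Change variables, using $|\nabla\mathcal F|^2\le Nt^2$ and \eqref{Dbound}. This gives
\begin{equation}\label{image}
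\mathbb P(T\mathcal A')\ge\E\big[e^{-\theta\delta D-2\theta^2Pt^2};\mathcal A'\big]\ge\tfrac12e^{-(C_3\theta+2\theta^2)Pt^2}.
\end{equation}

On $\mathcal A'$, convexity and \eqref{frozen} show that $T$ raises $\log Z(\mathcal O)$ by at least $\theta q\Delta$. Let $\mathcal E=\mathcal B\cap\{|x_1|\le qt/2\}$, which is disjoint from $\mathcal O$. The function $\log Z(\mathcal E)$ is $(qt\sqrt N/2)$-Lipschitz in $\gamma$, so $T$ raises it by at most $\theta q\Delta/2$.

Set $c_2=\theta q/4$. By the definition of $\mathcal A$, we then have $Z(\mathcal O)\ge Z(\mathcal E)$ throughout $T\mathcal A'$. Hence $Z(\mathcal B\setminus\mathcal E)\ge Z(\mathcal B)/2$ there, and \eqref{cap} gives
\[
\mathbb P(T\mathcal A')\le4e^{-|B|q^2/72}\le4e^{-c_4Pt^2},
\]
with $c_4$ independent of $\theta$. Choose $\theta\le1$ so that $C_3\theta+2\theta^2\le c_4/2$. Since $Pt^2\to\infty$, this contradicts \eqref{image}, and \eqref{goal} follows.
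\end{proof}

\subsection{Construction of the trap}

With high probability, $\Omega$ holds and Proposition \ref{prop:block} holds for all of the at most $P^2$ choices of index and block. If $z\in\mathcal C$ and $|z_\mu|\ge t/2$, then some block $B'\not\ni\mu$ has $|z_{B'}|\le t$, so $z_B\in\mathcal O$. Propositions \ref{prop:cont} and \ref{prop:block} give
\[
\hat\pi(\|z\|_\infty\ge t/2)\le P^2\exp\big(-\tfrac12c_2\Delta+C\epsilon\Delta+o(P)\big)\le e^{-c_2\epsilon P/4},
\]
provided that $\epsilon$, and then $\alpha_0$, are small. Define
\begin{align*}
\mathcal T&=\big\{\big||m|-r_*\big|\le K\delta,\ \|m\|_\infty\le\tfrac34\kappa t\big\},\\
\mathcal T^\circ&=\big\{\big||m|-r_*\big|\le(K-1)\delta,\ \|m\|_\infty\le\tfrac23\kappa t\big\}.
\end{align*}
Since $K^2\delta=o(t)$, Proposition \ref{prop:vis} shows that $\hat\pi(\sigma\notin\mathcal T^\circ)\le e^{-c_2\epsilon P/4}+2e^{-P}$.

On $\mathcal T$ we have $\Psi(m)+j(|m|)=\beta F(m)$. There, the $\sigma$-marginal of $\hat\pi$ is proportional to $\pi(\sigma)$ times the tilted probability of $\mathcal C$. By \eqref{vmf}, this probability lies in $[1/2,1]$. Hence
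\[
\pi(\mathcal T\setminus\mathcal T^\circ)\le e^{-c_2\epsilon P/5}\,\pi(\mathcal T).
\]
A flip moves $m$ by $2\sqrt P/N\le\delta$, and each coordinate by $2/N$. It cannot lead from $\mathcal T^\circ$ out of $\mathcal T$, so $\mathcal T$ is a trap.

It remains to treat $r_*=0$, that is, $2\beta f'(0)<1$. For some $\eta\in(0,1/2)$ and all $|m|^2\le\delta$,
\[
-C|m|^2\le\beta F(m)-\beta F(0)\le(1-2\eta)|m|^2/2 .
\]
Take $\mathcal T=\{|m|^2\le\delta\}$ and $\mathcal T^\circ=\{|m|^2\le\delta/2\}$. On $\Omega$, Gaussian linearization and $\cosh y\le e^{y^2/2}$ give $E_0e^{(1-\eta)N|m|^2/2}\le e^{CP}$. Also $Q_0(|m|^2\le2\delta^2)\ge1/2$, because $E_0|m|^2=\delta^2$. Therefore $\pi(\mathcal T\setminus\mathcal T^\circ)/\pi(\mathcal T)\le e^{CP-\eta N\delta/4}\le e^{-P}$ for small $\delta$.

We have proved the following.

\begin{Theorem}\label{thm:trap}
Let $F$ be admissible and let $\beta$ be regular. There are $C_1,\alpha_0,c_1>0$, depending only on $f,L,\beta$, with the following property. If
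\[
C_1N^{1/3}(\log N)^{2/3}\le P\le\alpha_0N,
\]
then with high probability there is a trap of depth $c_1P$ on which $\max_\mu|m_\mu|\le(P/N)^{1/4}$. If $r_*>0$, then moreover $|m|=r_*+O(\sqrt{P/N})$ on this trap.
\end{Theorem}

\begin{Remark}\normalfont
When $r_*=0$ the trap is the paramagnetic state. A cost function can destabilize that state, as $F_\lambda$ does for $\beta>1$. The theorem says that, at regular $\beta$, another trap then appears, with a macroscopic $|m|$ spread over many patterns.
\end{Remark}

\section{Retrieval from every state in (classical and relativistic) Hopfield networks}

\subsection{Preliminary definitions regarding the dynamics}

Now let $F=F_\lambda$, with $\lambda\ge0$ and $\beta>1$. Constants may depend on $\lambda$ and $\beta$. We work on $\Omega$, with $\delta$ small and $|m|\le2$.

\begin{Definition}
A step of {\em Glauber dynamics} resamples one uniformly chosen neuron from its conditional law under $\pi$. For a set $\mathcal R$ of configurations, $\mathsf T(\mathcal R)$ is the expected number of steps needed to reach $\mathcal R$, maximized over the initial state.

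The {\em pure states} are the vectors $\pm m_*\mathbf 1_\mu$, where $m_*$ is the unique positive solution of $m_*=\tanh\big(\beta m_*/\sqrt{1+\lambda m_*^2}\big)$.
\end{Definition}

Let $\mathcal D(h)=\sum_iE_\pi\Var_ih$, where $\Var_i$ is the conditional variance over $\sigma_i$. Suppose that $\mathcal D(h)\ge\vartheta E_\pi h^2$, with $0<\vartheta\le1$, for all $h$ vanishing on $\mathcal R$. The Glauber kernel is positive semidefinite, so the kernel killed on $\mathcal R$ has norm at most $1-\vartheta/N$. Since $\min\pi\ge e^{-CN}$, the chain survives $n$ steps with probability at most $e^{CN-n\vartheta/N}$. Hence
\begin{equation}\label{hit}
\mathsf T(\mathcal R)\le CN^2/\vartheta .
\end{equation}

Put $r=|m|$ and $\beta_r=\beta/\sqrt{1+\lambda r^2}$. The effective field and the drift are
\[
w=\beta\nabla F(m)=\beta_rm,\qquad b(m)=\nabla\Lambda(w)-m .
\]
Let $\mathsf H=\nabla^2\Lambda(w)$ and $\mathsf M=(\nabla b)\mathsf H=\mathsf H(\nabla w)\mathsf H-\mathsf H$. Near the origin, $\mathsf H$ is close to $I$ and $\nabla w$ is close to $\beta I$. So there is $r_0>0$ such that
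\begin{equation}\label{origin}
\mathsf M\succeq cI\quad\text{and}\quad(\nabla w)\mathsf H(\nabla w)-\nabla w\succeq cI\qquad\text{for }r\le r_0 .
\end{equation}
For $r\ge r_0$ let $e=m/r$, $\Pi=I-ee^T$, $q_k=p_k(e)$ and $y=\|e\|_\infty^2$. Note that $1/P\le q_4\le y$ and $q_4^2\le q_6\le yq_4$. We measure the tangential curvature by
\[
\mathsf S=\Pi\Big(\nabla^2\bar\Lambda(w)-\frac{w\cdot\nabla\bar\Lambda(w)}{|w|^2}I\Big)\Pi,\qquad\mathcal S=\tr\big(\diag(e^2)\,\mathsf S\big).
\]

\begin{Proposition}\label{prop:curv}
Let $r\ge r_0$. Then $\tr\mathsf S\ge-CPq_4$, and the following hold.
\begin{itemize}
\item[(a)] There is $y_0>0$ such that $y\le y_0$ implies $\mathcal S\ge cq_4$.
\item[(b)] There is an absolute $\beta_0>1$ with the following property. For $\beta\le\beta_0$ and $\epsilon>0$ there is $b_0>0$ such that, if $|b|\le b_0$ and $\delta\le b_0$, then either $\mathcal S\ge cq_4$ or $m$ is within $\epsilon$ of a pure state.
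\end{itemize}
\end{Proposition}

\begin{proof}
Apply \eqref{expand} at $z=w$. It gives $\tr\nabla^2\bar\Lambda=P\chi$ and
\[
w\cdot\nabla\bar\Lambda/|w|^2=\chi+\omega|w|^2q_4/3+O(|w|^4q_6).
\]
The bound on $\tr\mathsf S$ follows. Next,
\[
\Pi\diag(e^2)\Pi=\diag(e^2)-e^3e^T-e(e^3)^T+q_4ee^T .
\]
Substituting \eqref{expand}, we obtain, with an absolute constant in the error,
\begin{equation}\label{S}
\mathcal S=\omega|w|^2\Big[\frac23q_4(1-q_4)-2(q_6-q_4^2)\Big]+O(|w|^4q_6).
\end{equation}
The bracket is at least $(2/3-2y)q_4$. By Proposition \ref{prop:exp}, $\omega\ge c$ when $y$ is small. This proves (a).

For (b), let $\bar b=\nabla\bar\Lambda(w)-m$, so that $|\bar b|\le Cb_0$. For an absolute $c$ we have $s\tanh s\le s^2-cs^4/(1+s^2)$. Jensen's inequality, in the variable $s^2$, gives
\[
|w|^2/\beta\le w\cdot m\le|w|^2-\frac{c|w|^4}{1+|w|^2}+|\bar b||w| .
\]
For small $b_0$ it follows that $|w|^2$ is at most an absolute multiple of $\beta_0-1$. Thus $|w|$ is as small as we wish, and $\omega=2+O(|w|^2)$. We may also assume $|\bar b|\le|w|^5$. There are three cases.

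If $y\le1/4$, the bracket in \eqref{S} is at least $q_4/6$.

If $1/4\le y\le3/4$, we use $\Pi\bar b=\frac\omega3|w|^3\Pi e^3+O(|w|^5)$. It gives $q_6-q_4^2=|\Pi e^3|^2=O(|w|^4)$. Since $1/16\le q_4\le3/4$, the bracket is at least $q_4/7$.

If $y\ge3/4$, say $e_1^2=y$, write $\bar b_\mu=w_\mu k_\mu$ with $k_\mu=\chi+\omega w_\mu^2/3+O(w_\mu^4)-1/\beta_r$. Then $|k_1|\le Cb_0$, and $k_\nu\le k_1-|w|^2/4$ for $\nu\ne1$. Hence $|m-m_1\mathbf 1_1|\le Cb_0$. So $|m_1|\ge r_0/2$ solves the equation for $m_*$ up to $O(b_0)$. For small $b_0$, $m$ is within $\epsilon$ of a pure state.
\end{proof}

\subsection{Construction of an escape potential}

We turn curvature into a rate of escape by a discrete form of the ground-state inequality behind the Witten Laplacian \cite{Wit}.

Let $\tau_i$ now denote the conditional mean of $\sigma_i$ under $\pi$. Let $h_\pm$ be the values of $h$ at $\sigma_i=\pm1$, and let $E_i$ be the conditional expectation. Then
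\begin{gather*}
\Var_ih=\tfrac14(1-\tau_i^2)(h_+-h_-)^2,\qquad\tfrac14(1-\tau_i^2)(h_++h_-)^2\le E_ih^2,\\
E_i[h^2(\tau_i-\sigma_i)]=-\tfrac12(1-\tau_i^2)(h_+^2-h_-^2).
\end{gather*}
Take any functions $u_i$ such that $u_i$ does not depend on $\sigma_i$. The inequality $2ss'\le s^2+s'^2$ yields
\begin{equation}\label{witten}
\mathcal D(h)\ge E_\pi[h^2\,\mathcal U],\qquad\mathcal U=\sum_i\big[u_i(\tau_i-\sigma_i)-u_i^2\big].
\end{equation}

With small constants $\theta,\eta\in(0,1)$, we choose
\begin{gather*}
A(m)=r^6\,\Pi\diag(e^2)\Pi+\frac\eta PI,\qquad Y=\theta Ab,\\
u_i=\xi_i\cdot Y\Big(m-\frac{\sigma_i+\tau_i}N\,\xi_i\Big).
\end{gather*}
The argument of $Y$ does not depend on $\sigma_i$. The first term of $A$ is the polynomial
\begin{equation}\label{poly}
r^4\diag(m^2)-r^2\big(m^3m^T+m(m^3)^T\big)+p_4\,mm^T,
\end{equation}
whose derivatives are bounded uniformly in $P$.

\begin{Proposition}\label{prop:U}
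For a suitable $\theta$, independent of $\eta$, every configuration satisfies
\[
\frac{\mathcal U}\theta\ge\frac{\eta N}{4P}|b|^2+\tr(A\mathsf M)-\frac{CP^2}{\eta N}\big(1+Pp_4(m)\big).
\]
\end{Proposition}

\begin{proof}
Since $\|\nabla^2F\|\le1$, we have $\tau_i=\tanh(\xi_i\cdot w)+O(P/N)$. The third derivative of $\Lambda$ has norm at most $C\sqrt P$. Hence $\|\nabla Y\|\le C$ and $\|\nabla^2Y\|\le C\sqrt P$, and Taylor's formula gives
\[
u_i=\xi_i\cdot Y-\frac{\sigma_i+\tau_i}N\,\xi_i^T(\nabla Y)\xi_i+O(P^2/N^2).
\]
Using $-(\sigma_i+\tau_i)(\tau_i-\sigma_i)=1-\tau_i^2$, we find
\begin{align*}
\sum_iu_i(\tau_i-\sigma_i)&=NY\cdot b+\tr\big((\nabla Y)\mathsf H\big)+O\big(P|Y|+P^2/N\big),\\
\sum_iu_i^2&\le CN|Y|^2+CP^2/N .
\end{align*}
Now $P|Y|\le N|Y|^2+P^2/N$ and $|Y|^2\le C\theta^2\,b^TAb$. For small $\theta$, therefore,
\[
\mathcal U/\theta\ge\tfrac12N\,b^TAb+\tr(A\mathsf M)+\tr(\mathsf J\mathsf H)-CP^2/N,
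\]
where $\mathsf J$ is the Jacobian of $m\mapsto A(m)b$ at frozen $b$.

By \eqref{poly}, $\mathsf J$ is a sum of boundedly many rank-one terms of norm $O(|b|)$ and of the three matrices
\[
2r^4\diag(m_\mu b_\mu),\qquad-3r^2(m\cdot b)\diag(m^2),\qquad(p_4\,m\cdot b-r^2\,m^3\cdot b)\,I .
\]
Its trace norm is thus at most $C|b|(1+P\sqrt{p_4})$. We conclude with $b^TAb\ge\eta|b|^2/P$ and Young's inequality.
\end{proof}

Let $P\le c_0N^{1/3}$. Apply Proposition \ref{prop:unif} with $\lfloor c_0N^{1/3}\rfloor$ patterns, and keep the first $P$ of them. All the estimates above then hold with high probability, with some $\delta\le c_0^{3/2}/P$.

Suppose first that $r\le r_0$. By \eqref{origin} and Proposition \ref{prop:U}, $\mathcal U/\theta\ge c\eta-Cc_0^3/\eta$.

Suppose next that $r\ge r_0$. Since $\nabla w\succeq\beta_r\Pi$, every vector $u\perp m$ satisfies
\[
u^T\mathsf Mu\ge\beta_r|\Pi\mathsf Hu|^2-u^T\mathsf Hu\ge u^T\mathsf Hu-|u|^2/\beta_r .
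\]
Also $1/\beta_r=w\cdot(\nabla\Lambda(w)-b)/|w|^2$. Hence $\Pi\mathsf M\Pi\succeq\mathsf S-C(|b|+\delta)\Pi$. Insert this in Proposition \ref{prop:U}, using $\|\mathsf M\|\le C$, the bound on $\tr\mathsf S$ and $q_4\ge1/P$. After absorbing the term $C|b|$ by Young's inequality, we get
\[
\frac{\mathcal U}\theta\ge\frac{\eta N}{8P}|b|^2+r^6\mathcal S-C\Big(\eta+c_0^{3/2}+\frac{c_0^3}\eta\Big)q_4 .
\]

Choose $\eta$ small, and then $c_0$ small. For large $N$ we obtain $\mathcal U\ge c/P$ in each of three situations:
\begin{itemize}
\item when $r\le r_0$;
\item when $r\ge r_0$ and $\mathcal S\ge cq_4$;
\item when $|b|\ge b_0$, since $N/P\to\infty$ and $\mathcal S$ is bounded.
\end{itemize}
By Proposition \ref{prop:curv}(a), these cover all configurations with $\|m\|_\infty<r_0\sqrt{y_0}$. By part (b), if $\beta\le\beta_0$ they cover all configurations farther than $\epsilon$ from the pure states. With \eqref{witten} and \eqref{hit}, this proves the next result.

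\begin{Theorem}\label{thm:fast}
Let $F=F_\lambda$, with $\lambda\ge0$ and $\beta>1$. There are $m_0,c_0,C>0$ such that, for $1\le P\le c_0N^{1/3}$, with high probability
\[
\mathsf T\big(\|m\|_\infty\ge m_0\big)\le CN^2P .
\]
If moreover $\beta\le\beta_0$, then for each $\epsilon>0$ the same bound holds for the time needed to bring $m$ within Euclidean distance $\epsilon$ of a pure state. In this case $c_0$ and $C$ may also depend on $\epsilon$.
\end{Theorem}

\subsection{Depth of the diffuse states}

Finally we show that the depth found in Theorem \ref{thm:trap} is correct up to a logarithm. Let $N^{1/3}\le P\le\alpha_0N$. We compare $\pi$ with product measures, in the spirit of \cite{KLR}. Put
\[
\mathcal G(m)=\Lambda(w)-w\cdot m+\beta F(m),\qquad\mathcal Z=E_0e^{\beta NF(m(\sigma))}.
\]
Since $F$ is convex,
\begin{equation}\label{minor}
\mathcal Z\,\pi(\sigma)\ge e^{N\mathcal G(m)}Q_{w(m)}(\sigma),\qquad\text{with equality if }m=m(\sigma).
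\end{equation}

\begin{Proposition}\label{prop:path}
There is $m_1>0$ with the following property. Every point $m$ of the ball of radius $2$ is joined to a point of supremum norm at least $m_1$ by a path in this ball along which $\mathcal G\ge\mathcal G(m)-C\delta^2$.
\end{Proposition}

\begin{proof}
First move to a maximizer of $\mathcal G$ on the component of $\{\mathcal G>\mathcal G(m)-\delta^2\}$ that contains $m$. We have $\nabla\mathcal G=(\nabla w)b$, which points inwards at $r=2$. So the maximizer is interior, and there $b=0$ and $(\nabla w)\mathsf H(\nabla w)-\nabla w\preceq0$. By \eqref{origin}, $r>r_0$. The tangential part of the Hessian inequality gives $\mathcal S\le C\delta$. If $y\ge y_0$ we are done. Otherwise $q_4\le C\delta$, by Proposition \ref{prop:curv}(a).

In the latter case pick $\mu$ with $e_\mu^2\le1/P\le C\delta$. Rotate $m$ along a great circle towards $\pm r\mathbf 1_\mu$, so that $s=|e_\mu|$ increases to a small constant $s_1$. On this arc $\mathcal G-\Lambda(w)$ is constant, and $q_6\le q_4\le C\delta+s^4$. By \eqref{expand}, the angular derivative of $\bar\Lambda$ is
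\[
\frac{|w|^2s}{\sqrt{1-s^2}}\Big[\frac\omega3|w|^2(s^2-q_4)+O(s^4+q_6)\Big]\ge cs^3-C\delta s .
\]
At the start of the arc this derivative is $O(\delta^{3/2})$, while that of $\Lambda$ vanishes. The angular derivative of $\Lambda-\bar\Lambda$ is $C\delta$-Lipschitz. Hence the angular derivative of $\mathcal G$ is at least $cs^3-C\delta s-C\delta^{3/2}$. The negative part of this expression integrates to $O(\delta^2)$.
\end{proof}

At the end of such a path, some $|w_\mu|$ is bounded below. So is $|\partial_\mu\bar\Lambda(w)|$, because $\partial_\mu\bar\Lambda/w_\mu$ is the mean of $\phi''$ at a variable of bounded variance. For small $m_0$ and $\alpha_0$, the measure $Q_w$ at the endpoint therefore gives mass at least $1/2$ to $\mathcal R=\{\|m\|_\infty\ge m_0\}$.

Approximate the path on a grid of mesh $N^{-3}$ and erase loops. This gives a chain of at most $N^{CP}$ fields $w^{(k)}$, starting at $w(m)$. Consecutive product measures have density ratio in $[1/2,2]$. So the means of a function $h$ under consecutive measures differ by at most $(\Var_{w^{(k)}}h)^{1/2}$. If $h$ vanishes on $\mathcal R$, its last mean is at most its last standard deviation in absolute value. Hence
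\[
E_{w(m)}h^2\le N^{CP}\max_k\Var_{w^{(k)}}h .
\]
The Efron--Stein inequality gives $\Var_wh\le\sum_iE_w(h-h_i)^2$ for any functions $h_i$ not depending on $\sigma_i$. Take $h_i=E_ih$, and use \eqref{minor} together with Proposition \ref{prop:path}. We obtain
\[
e^{N\mathcal G(m)}E_{w(m)}h^2\le N^{CP}\mathcal Z\,\mathcal D(h).
\]
Now sum over the at most $(N+1)^P$ values of $m(\sigma)$, using the equality case of \eqref{minor}. This yields $E_\pi h^2\le N^{CP}\mathcal D(h)$. With \eqref{hit} we have the following.

\begin{Theorem}\label{thm:upper}
Let $F=F_\lambda$, with $\lambda\ge0$ and $\beta>1$. There are $m_0,\alpha_0,C>0$ such that, for $N^{1/3}\le P\le\alpha_0N$, with high probability
\[
\mathsf T\big(\|m\|_\infty\ge m_0\big)\le e^{CP\log N}.
\]
\end{Theorem}

The three theorems and Remark \ref{rem:reg} combine as follows.

\begin{Corollary}
Fix $\lambda\ge0$, $\beta>1$ and a sufficiently small $m_0>0$. Let $P=\lfloor N^\gamma\rfloor$, and let $\mathsf T=\mathsf T(\|m\|_\infty\ge m_0)$ for the cost function $F_\lambda$. With high probability,
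\[
\mathsf T\le CN^{2+\gamma}\quad\text{if }0\le\gamma<\tfrac13,\qquad\quad\mathsf T=\exp\big(N^{\gamma+o(1)}\big)\quad\text{if }\tfrac13<\gamma<1 .
\]
\end{Corollary}

\section{Conclusions and further developments}

We asked how many patterns a cost function of the Mattis magnetizations can hold while the noisy network still finds a memory from every state in polynomial time. Within the admissible class, and at regular temperatures, the answer is $N^{1/3}$ up to a factor $(\log N)^{2/3}$. The classical and relativistic models attain this order close to their critical temperature, and no admissible cost function does better at any load up to $\alpha_0N$. The many-body terms of \cite{BBF} therefore cannot change the exponent. The obstruction lies in the sample fluctuations of the entropy, which a fixed function of $m$ does not cancel.

Several questions remain open. We have not closed the logarithmic gaps, either in the threshold or in the depth. Our slow trajectories start inside the trap, and we do not prove that a uniformly random initial state falls into it. Zero temperature is not covered, nor are odd, singular or $N$-dependent cost functions outside Definition \ref{def:cost}. Finally, synaptic unlearning \cite{HFP} acts on the realized patterns and could in principle compensate their fluctuations. Whether it can move the exponent $1/3$ seems to us the natural next question.

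\end{document}
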